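# Blind Deconvolution and Separation of Dependent Nonnegative Sources by Volume Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Volume maximization was introduced to separate instantaneous mixtures of dependent nonnegative sources. We show that it also removes unknown blur of arbitrary phase, even from a single image, and we determine when it does so. Each source is an arbitrary nonnegative intensity pattern multiplied by independent, identically distributed, bounded nonnegative fluctuations. The mixing is square, has periodic boundaries and finitely supported kernels, and admits an approximate finite equalizer. Let $D$ be the number of taps of the combined response. If the fluctuations are well-grounded and their peak-to-mean ratio exceeds two, volume maximization recovers the sources stably, to any fixed accuracy, from order $D^2\log D$ effective pixels when the number of sources is fixed. No pure-source sample is needed. If the fluctuations are not well-grounded, or the ratio is below two, the criterion can fail with exponentially many pixels. For a single zero-phase blur, a convex form of the criterion succeeds without the condition on the ratio. If the fluctuations vanish with probability above one half, we give a polynomial-time algorithm for arbitrary phase. It needs no initialization, but requires polynomially many effective pixels and inverse-polynomially small noise and equalization error.

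**Index Terms**—Nonnegative blind source separation, blind deconvolution, dependent sources, volume maximization, Mahler measure, semidefinite relaxation.

## 1 INTRODUCTION

Imaging instruments mix their sources in two ways. Spectral crosstalk mixes different probes at one pixel, and blur mixes neighboring pixels. Undoing either effect blindly is difficult when the sources are dependent, as the pixels of a scene almost always are.

Wang, Chi, Chan, and Wang [1] proposed nonnegative least-correlated component analysis ($n$LCA) for the first effect. It maximizes the absolute determinant of the demixing matrix subject to nonnegative, normalized outputs. They proved identifiability when pure-source samples exist, and observed good separation without them. Later work replaced pure-source samples by the sufficiently scattered condition [2], [3], [4] and established robustness under an expanded form of it [5]. Li and Liang [6] analyzed an efficient method for strongly correlated sources, given a warm start. These results concern instantaneous mixing.

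Guarantees for blind deconvolution rest on other assumptions. The classical theory uses independent, identically distributed (i.i.d.) inputs [7], [8], or a finite alphabet [9]. More recent results assume known subspaces [10], a Bernoulli–Gaussian input whose density vanishes with the kernel length [11], or an i.i.d. sparse input and a rough initial filter [12]. Nonnegativity and a known support give a convex inverse-filtering method [13]. The frequency average of a log-determinant appears in the contrasts of Pham [14]. Closest to our criterion is the convolutive bounded component analysis of Inan and Erdogan [15]. It allows dependent sources, provided that windows of the sources reach the corners of their bounding box. The number of corners is exponential in the window size.

In this paper, $n$LCA is applied to all translates of the observations. Each source is an arbitrary intensity pattern times independent fluctuations, such as random labeling or speckle. The intensities need not be stationary, sparse, or different from one another. Multiplicative models have been used with zero-mean factors [16], which make the sources uncorrelated. Our factors are nonnegative, so the correlations of the scene remain in the data.

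The key observation is that the unit-sum normalization of [1] removes the intensities from the problem. The expected negative mass of an output is smallest when the intensities are constant. This leads to three main results, under the assumptions of Section 2.

1. Volume maximization recovers all sources, up to order and translation, if the fluctuations are well-grounded and have peak-to-mean ratio above two (Theorem 1).
2. Neither condition can be dropped, and the constant two is sharp (Theorem 2). For random labeling, the threshold is a labeling density of one half.
3. If the fluctuations vanish with probability above one half, recovery takes polynomial time, given a larger polynomial number of pixels and sufficiently small model error (Theorem 3).

To our knowledge, these are the first guarantees for blind deconvolution with arbitrary nonnegative intensities, constant density, arbitrary phase, and polynomial data length. The step from a bound on row norms to identifiability, by Hadamard's inequality, comes from [1], [4]. The algorithm uses a moment relaxation [17] and the rounding of relaxed moments by Jennrich's diagonalization [18]. Its use of a log-determinant to find the right metric is related to [19].

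Section 2 gives the model. Section 3 introduces the criterion, treats zero-phase blur, and proves the identifiability results. Section 4 presents the algorithm, and Section 5 concludes.

## 2 PROBLEM FORMULATION

The following notation is used throughout.

| Symbol | Meaning |
|---|---|
| $\mathcal G$ | Periodic grid of $L$ pixels, in any dimension |
| $*$, $\hat f(\omega)$ | Circular convolution, discrete Fourier transform |
| $\operatorname{avg}$ | Average over the $L$ frequencies, so $\operatorname{avg}\lvert\hat f\rvert^2=\lVert f\rVert^2$ |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_1$ | Euclidean (or spectral) norm, $\ell_1$ norm |
| $x_+$, $x_-$ | $\max\{x,0\}$, $\max\{-x,0\}$ |
| $\mathbf 1$, $e_\iota$ | All-one vector, $\iota$th unit vector |

We observe $N\ge1$ images

$$x_i=\sum_{j=1}^N a_{ij}*u_j,\qquad i=1,\dots,N,\tag{1}$$

where $u_j$ is a possibly noisy version of the source $s_j$. The unknown real kernels $a_{ij}$ are supported in a known set $\Omega_A\ni0$. The case $N=1$ is blind deconvolution, and $\Omega_A=\{0\}$ is instantaneous mixing.

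A *demixing row* is a tuple $w=(w_1,\dots,w_N)$ of filters supported in a chosen window $\Omega\ni0$. Its *output* $y$ and *response* $b=(b_1,\dots,b_N)$ are

$$y=\sum_i w_i*x_i=\sum_j b_j*u_j,\qquad b_j=\sum_i w_i*a_{ij}.$$

Put $\Omega'=\Omega+\Omega_A$, $K=N|\Omega|$, and $D=N|\Omega'|$. We regard $b$ as a vector in $\mathbb R^D$, indexed by pairs $\iota=(j,m)$ with $m\in\Omega'$. Write $s_\iota[n]=s_j[n-m]$, and let $s[n]\in\mathbb R^D$ be the patch with these entries. The same convention applies to other families of images. Thus $y[n]=b\cdot u[n]$. The aim is to find, for each $j$, a row whose response is close to some $e_{(j,m)}$.

Let $\tau\in[0,1)$ be a known tolerance. We make three assumptions.

- ($\mathcal A1$) (dependent nonnegative sources): $s_j[n]=\lambda_j[n]z_j[n]/v_j$, where $v_j=\sum_n\lambda_j[n]z_j[n]$. The intensities $\lambda_j$ are arbitrary nonnegative images of unit sum. The $z_j[n]$ are i.i.d., nonnegative, bounded, and nonconstant, with mean one.
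- ($\mathcal A2$) (noise): Each $u_j$ has unit sum, and $\|u_j-s_j\|_1\le\tau/\sqrt D$.
- ($\mathcal A3$) (equalizability): For each $j$ there is a *reference row* whose response $b$ satisfies $\mathbf 1\cdot b=1$ and $\|b-e_{(j,0)}\|_1\le\tau$.

The unit sums only fix scales, which are absorbed in the kernels. Let $z_{\min}$ and $z_{\max}$ be the endpoints of the support of the fluctuation law. Then $z_{\max}$ is the peak-to-mean ratio, and the law is *well-grounded* [20] if $z_{\min}=0$. The data length is measured by the number of *effective pixels*,

$$L_{\rm eff}=\min_j\|\lambda_j\|^{-2}.$$

An intensity spread evenly over $p$ pixels has $\|\lambda_j\|^{-2}=p$.

Labeling each site with probability $\theta$ gives $z_{\min}=0$ and $z_{\max}=1/\theta$. Random intensities that are independent of the fluctuations are covered by conditioning. This includes Gamma speckle: a Gamma$(k)$ variable is a Gamma$(3k)$ variable times an independent Beta$(k,2k)$ variable, and absorbing the first factor in $\lambda_j$ leaves $z_{\min}=0$ and $z_{\max}=3$. If all intensities are positive, the probability that some patch is a pure-source sample is at most $LD\Pr(z=0)^{D-1}$.

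If the determinant of the transfer matrix has no zero on the continuous frequency torus, the inverse filters decay exponentially. Then ($\mathcal A3$) holds with $\tau$ exponentially small in the radius of a box $\Omega$. For invertible, noise-free, instantaneous mixing, one may take $\tau=0$. Sensor noise enters ($\mathcal A2$) after being passed through the inverse of the mixing system.

Constants $c,C>0$, and those hidden in $O(\cdot)$, depend only on the fluctuation law and may change between occurrences. All statements allow the kernels and the noise to be chosen after the fluctuations are drawn.

## 3 CONVOLUTIVE LEAST-CORRELATED COMPONENT ANALYSIS

For a system $W$ of $N$ demixing rows, define

$$V(W)=\exp\operatorname{avg}\log|\det\hat W(\omega)|.$$

This is a discrete Mahler measure, and $V(W)^L$ is the absolute determinant of the block-circulant demixing matrix. The convolutive $n$LCA problem is

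$$\max_W V(W)\quad\text{s.t. every row of }W\text{ lies in }\ \mathcal F=\Big\{w:\ \sum_n y[n]=1,\ \sum_n y[n]_-\le3\tau\Big\}.\tag{2}$$

For $\Omega=\Omega_A=\{0\}$ and $\tau=0$, this is the problem of [1] with its unit-sum normalization. The first constraint says that $\mathbf 1\cdot b=1$.

The $j$th reference row is feasible, because its output is within $\tau(1+\tau)+\tau\le3\tau$ of $s_j$ in $\ell_1$. Let $B^\circ$ be the system of reference responses. The matrix $\hat B^\circ(\omega)-I$ has absolute row sums at most $\tau$, so

$$V(B^\circ)\ge(1-\tau)^N,\qquad\|\hat B^\circ(\omega)-I\|\le\sqrt N\tau.\tag{3}$$

In particular, every $\hat A(\omega)$ is invertible and $w\mapsto b$ is injective. If $B$ is the system of responses of $W$, then $V(B)=V(W)V(A)$. Hence (2) maximizes $V(B)$.

Fix $t\ge0$ with $\alpha=\Pr(z\le t)>0$, and set

$$\varepsilon=t+\tau/\alpha.$$

One may take $t=0$ if the law has an atom at zero, and any $t>0$ if it is well-grounded. For a failure probability $\beta\in(0,1)$, our condition on the data length is

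$$L_{\rm eff}\ge C\alpha^{-2}D^2\log\frac{2D}{\alpha\beta}.\tag{4}$$

Let $z\in\mathbb R^D$ have i.i.d. entries with the fluctuation law, and define

$$h(b)=\mathbb E(b\cdot z)_-,\qquad H(b)=\sum_n(b\cdot s[n])_-,\qquad H_\iota(b)=\frac1\alpha\sum_{n:\,z_\iota[n]\le t}(b\cdot s[n])_-.$$

Every patch $z[n]$ has the law of $z$, the function $x_-$ is subadditive, and $\sum_n\lambda_\iota[n]=1$. Therefore

$$\mathbb E\sum_n\Big(\sum_\iota b_\iota\lambda_\iota[n]z_\iota[n]\Big)_-=\mathbb E\sum_n\Big(\sum_\iota b_\iota\lambda_\iota[n]z_\iota\Big)_-\ \ge\ h(b).\tag{5}$$

The right side does not involve the intensities. The next lemma makes this comparison uniform in $b$.

**Lemma 1.** *Fix $\eta>0$. Suppose that ($\mathcal A1$) and (4) hold, with $C$ large enough in terms of $\eta$. With probability at least $1-\beta$, all $v_j$ are positive and, for all $b\in\mathbb R^D$ and all $\iota$:*

1. $h(b)\le H(b)+\eta\|b\|$;
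2. $H(b)\le H_\iota(b)+\eta\|b\|$ *if* $b_\iota=0$;
3. $\sum_{n:\,z_\iota[n]\le t}s_\iota[n]\le4\alpha t$.

Appendix A contains the proof. Below, $\eta$ is a sufficiently small constant depending only on the fluctuation law.

For $Y=b\cdot(z-\mathbf 1)$, we have $2\mathbb E|b\cdot z|\ge\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}$. Hence there is a constant $c_0\in(0,1]$ with

$$c_0\|b\|\le\mathbb E|b\cdot z|=\mathbf 1\cdot b+2h(b)\qquad\text{for all }b.\tag{6}$$

Put $R=4/c_0$ and

$$\delta_\iota=1+8R\varepsilon-b_\iota,\qquad\operatorname{err}(w,\iota)=\|b-e_\iota\|+\|y-s_\iota\|_1.$$

The following lemma shows that the feasible responses lie in a pointed cone with apex near $e_\iota$.

**Lemma 2.** *Suppose that ($\mathcal A1$), ($\mathcal A2$), and the conclusions of Lemma 1 hold, with $\eta,\tau\le c_0/8$. Then every $w\in\mathcal F$ satisfies $\|b\|\le R$ and $h(b)\le R(4\tau+\eta)$. For every $\iota$,*

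$$\|b-b_\iota e_\iota\|\le R\delta_\iota,\qquad\operatorname{err}(w,\iota)\le C(\delta_\iota+\varepsilon).\tag{7}$$

**Proof.** Since $\|b\|_1\le\sqrt D\|b\|$, the noise changes the output by at most $\tau\|b\|$ in $\ell_1$. Thus $H(b)\le3\tau+\tau\|b\|$. By (6) and Lemma 1,

$$c_0\|b\|\le1+6\tau+2(\tau+\eta)\|b\|.$$

This gives $\|b\|\le R$, then $H(b)\le4R\tau$, and then the bound on $h(b)$.

Let $b'=b-b_\iota e_\iota$. Part 3 of Lemma 1 gives $H_\iota(b')\le H(b)/\alpha+4t|b_\iota|\le4R\varepsilon$. By parts 2 and 1,

$$H(b')\le4R\varepsilon+\eta\|b'\|,\qquad h(b')\le4R\varepsilon+2\eta\|b'\|.$$

Since $\mathbf 1\cdot b'=1-b_\iota$, (6) yields $c_0\|b'\|\le\delta_\iota+4\eta\|b'\|$. This proves the first inequality in (7), and shows that $\delta_\iota\ge0$. Finally,

$$\sum_n|b'\cdot s[n]|=1-b_\iota+2H(b')\le\delta_\iota+2\eta R\delta_\iota\le2\delta_\iota.$$

Together with $|1-b_\iota|\le\delta_\iota+8R\varepsilon$ and the noise bound $R\tau$, this proves the second inequality. □

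### 3.1 Case of Zero-Phase Blur: A Convex Program

Let $N=1$, $\Omega=-\Omega$, and $\hat a(\omega)>0$ for all $\omega$. Restricting (2) to even filters with $\hat w>0$ gives the convex program

$$\max\ \operatorname{avg}\log\hat w(\omega)\quad\text{s.t. }w\in\mathcal F,\ \ w\text{ even},\ \ \hat w>0.\tag{8}$$

**Proposition 1.** *In this setting, suppose that ($\mathcal A1$)–($\mathcal A3$) and (4) hold, and that $\tau\le c$. With probability at least $1-\beta$, the solution of (8) satisfies $\operatorname{err}(w,(1,0))\le C\varepsilon$.*

**Proof.** The kernel is even. Averaging the reference row with its reflection therefore preserves ($\mathcal A3$), and gives a feasible point of (8) with $\hat b\ge1-\tau$. A unique solution exists by Lemma 2 and strict concavity. Its response has $\hat b>0$, so the inequality of arithmetic and geometric means gives

$$1-\tau\le V(b)\le\operatorname{avg}\hat b=b[0].$$

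Thus $\delta_{(1,0)}\le\tau+8R\varepsilon$, and (7) applies. □

### 3.2 Case of Arbitrary Phase: Source Identifiability

In general, the volume is bounded by the norm of the response rather than by one tap. The next lemma controls this norm away from the unit vectors.

**Lemma 3.** *Suppose that $z_{\min}=0$ and $z_{\max}>2$. For each $\gamma\in(0,1)$ there is $\gamma'>0$, independent of the dimension, such that*

$$\mathbf 1\cdot b=1,\quad\|b\|\le R,\quad h(b)\le\gamma',\quad\max_\iota b_\iota\le1-\gamma\qquad\Longrightarrow\qquad\|b\|\le1-\gamma'.$$

Appendix B contains the proof.

**Theorem 1 (Source identifiability).** *Suppose that ($\mathcal A1$)–($\mathcal A3$) and (4) hold, that $z_{\min}=0$ and $z_{\max}>2$, and that $N\varepsilon\le c$. With probability at least $1-\beta$, problem (2) has a solution, and the rows of every solution can be ordered so that*

$$\sum_{j=1}^N\operatorname{err}\big(w^{(j)},(j,m_j)\big)\le CN\varepsilon$$

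*for some translations $m_j\in\Omega'$. In particular, if $\Pr(z=0)>0$ and $t=0$, the error is $O(N\tau)$, and recovery is exact when $\tau=0$.*

**Proof.** Work on the event of Lemma 1. The set $\mathcal F$ is compact by Lemma 2, so a solution exists. For a feasible row, let $\delta=\min_\iota\delta_\iota$, attained at $\iota$. We claim that there is a constant $c_1>0$ with

$$\|b\|\le1+8R\varepsilon-c_1\delta.\tag{9}$$

If $\delta\le1/(2R^2)$, then $b_\iota\ge1/2$, and (7) gives

$$\|b\|\le(b_\iota^2+R^2\delta^2)^{1/2}\le b_\iota+R^2\delta^2\le1+8R\varepsilon-\delta/2.$$

Otherwise, for small $\varepsilon$, the largest entry of $b$ is at most $1-1/(4R^2)$. Apply Lemma 3 with $\gamma=1/(4R^2)$, taking $\eta$ and $\tau$ small enough that $R(4\tau+\eta)\le\gamma'$. It gives $\|b\|\le1-\gamma'$. Since $b$ has a positive entry, $\delta\le2$. Thus (9) holds with $c_1=\min\{1,\gamma'\}/2$.

Hadamard's inequality at each frequency, the inequality of arithmetic and geometric means, and Parseval's identity show that any system $B$ satisfies

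$$V(B)\le\prod_{i=1}^N\|b^{(i)}\|.\tag{10}$$

For a solution of (2), combining (3), (9), and (10) gives

$$(1-\tau)^N\le V(B)\le\exp\Big(8RN\varepsilon-c_1\sum_i\delta^{(i)}\Big).$$

Hence $\sum_i\delta^{(i)}=O(N\varepsilon)$, and (7) gives the error bound.

It remains to show that different rows recover different sources. Suppose that two rows recover translates of the same source. Subtract the appropriate translate of one response from the other. This leaves every $\det\hat B(\omega)$ unchanged and creates a row of norm $O(N\varepsilon)$. By (9) and (10), $V(B)=O(N\varepsilon)e^{8RN\varepsilon}$. This contradicts $V(B)\ge(1-\tau)^N$ when $N\varepsilon$ is small. □

Both conditions on the fluctuation law are needed, even when there is no blur and the intensity is constant.

**Theorem 2 (Sharpness).** *Suppose that ($\mathcal A1$) holds with $z_{\min}>0$ or $z_{\max}<2$. Let $N=1$, let the intensity be constant, and let $x_1=s_1$. If $K=|\Omega|\ge C$ and $L\le e^{cK}$, then the following holds with probability at least $1-2e^{-cK}$. For every $\tau$, the response of every solution of (2) is at Euclidean distance at least $c$ from every translate of the unit impulse.*

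**Proof.** Choose a nondegenerate compact interval $J$ inside $(1,1/(1-z_{\min}))$ if $z_{\min}>0$, and inside $(-1/(z_{\max}-1),-1)$ otherwise. Then $r_0=\min_J|r|>1$, and $1+r(z-1)$ is bounded below by a positive constant for $r\in J$ and $z\in[z_{\min},z_{\max}]$.

Let $p$ be the uniform averaging filter on $\Omega$, let $e$ be the unit impulse, and put $w_r=re+(1-r)p$. Its output is a positive multiple of

$$1+r(z_1[n]-1)+(1-r)\big((p*z_1)[n]-1\big).$$

By Hoeffding's inequality and a union bound over the pixels, this is positive for all $n$ and all $r\in J$, with the stated probability. Every $w_r$ is then feasible.

For complex $x$ with $|x|\le1$, we have

$$\frac1{|J|}\int_J\log|r+(1-r)x|\,dr\ge\log r_0-C|x|.\tag{11}$$

For small $|x|$, this follows from the Lipschitz continuity of the logarithm. For the remaining $x$, it suffices that the integral be bounded below uniformly. Write its argument as $1+(r-1)(1-x)$. If $|1-x|$ is small, the modulus is at least $1/2$. Otherwise it is at least $c|r-r'|$ for some complex $r'$, and $\int_J\log|r-r'|\,dr\ge-C$.

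Now $\operatorname{avg}|\hat p|\le\|p\|=K^{-1/2}$. Averaging (11) over $x=\hat p(\omega)$ shows that some $r\in J$ has $\log V(w_r)\ge\log r_0-CK^{-1/2}$. For large $K$, every solution therefore has $\|b\|\ge V(b)\ge1+c$, by (10). □

The two failures have simple meanings. When $z_{\min}>0$, the volume increases on subtracting a background. When $z_{\max}<2$, it increases on forming the photographic negative.

## 4 RECOVERY IN POLYNOMIAL TIME

Problem (2) is nonconvex. We relax it by replacing the rows of $W$ with their moments of order at most three.

Introduce slack variables $\nu\in\mathbb R^L$, and regard all polynomials as functions on the hyperplane $\sum_ny[n]=1$. The set $\mathcal F$ is the projection of the polyhedron

$$\mathcal P=\Big\{(w,\nu):\ \nu[n]\ge0,\quad y[n]+\nu[n]\ge0,\quad3\tau-\sum_n\nu[n]\ge0\Big\}.$$

Consider the span of the products $gff'$, where $g$ is affine in $(w,\nu)$ and $f,f'$ are affine in $w$. A *moment functional* is a linear functional $\tilde{\mathbb E}$ on this span such that $\tilde{\mathbb E}1=1$ and

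$$\tilde{\mathbb E}[gf^2]\ge0\tag{12}$$

for every affine $f$ and each of the $2L+1$ functions $g$ that define $\mathcal P$. These are $2L+1$ linear matrix inequalities of order $K$. Every probability distribution on $\mathcal P$ gives a moment functional.

The constant $1$ is a nonnegative combination of the defining functions. By Farkas' lemma, (12) therefore holds for every affine $g$ that is nonnegative on $\mathcal P$. If $|g'|\le g$ on $\mathcal P$, then $|\tilde{\mathbb E}[g'f^2]|\le\tilde{\mathbb E}[gf^2]$, and polarization gives

$$|\tilde{\mathbb E}[g'ff']|^2\le\tilde{\mathbb E}[gf^2]\,\tilde{\mathbb E}[gf'^2].\tag{13}$$

The identity $2M(M^2-f^2)=(M-f)(M+f)^2+(M+f)(M-f)^2$ shows that $\tilde{\mathbb E}f^2\le\max_{\mathcal P}f^2$. Consequently,

$$|\tilde{\mathbb E}[gff']|\le\max_{\mathcal P}|g|\,\max_{\mathcal P}|f|\,\max_{\mathcal P}|f'|.\tag{14}$$

In particular, the moment functionals form a compact set when $\mathcal P$ is bounded.

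The algorithm is given in Table 1. There $\hat w(\omega)$ is a row vector, and $S_m$ denotes translation by $m$.

**TABLE 1. Relaxed Volume Maximization**

| Step | Operation |
|---|---|
| 1 | Maximize $\operatorname{avg}\log\det\Phi(\omega)$ over moment functionals, where $\Phi=N\tilde{\mathbb E}[\hat w^*\hat w]$. Define $\langle w,w'\rangle_\Phi=\operatorname{avg}\hat w\Phi^{-1}\hat w'^*$. Let $q\in\mathbb R^K$ be the coordinates of $w$ in an orthonormal basis for this inner product. |
| 2 | Draw a standard Gaussian $r\in\mathbb R^K$. If $\lVert r\rVert\le2\sqrt D$, form $\Gamma=\tilde{\mathbb E}[(r\cdot q)qq^T]$. Select a unit eigenvector for each simple eigenvalue that is at least $1/(16D^2)$ away from zero and from the other eigenvalues. |
| 3 | For each selected eigenvector $d$, viewed as a demixing row, maximize $\lvert\langle w,S_md\rangle_\Phi\rvert$ over $m\in\mathcal G$ and $w\in\mathcal F$. This takes $2L$ linear programs. Keep the maximizer $w$ unless $\max_m\langle w,S_mw'\rangle_\Phi>1/2$ for a row $w'$ already kept. |
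| 4 | Perform Steps 2 and 3 independently $\lceil\log_2(3N/\beta)\rceil$ times. Return the kept rows. |

The algorithm solves one concave maximization under linear matrix inequalities, followed by eigenvalue problems and linear programs. Their number and sizes are polynomial in $L$, $D$, and $\log(1/\beta)$. We count these standard problems as polynomial-time operations and assume that they are solved exactly.

**Theorem 3 (Polynomial-time recovery).** *Suppose that ($\mathcal A1$)–($\mathcal A3$) hold, that $\Pr(z=0)>1/2$, and that*

$$L_{\rm eff}\ge CD^{20}\log(2D/\beta),\qquad\tau\le cD^{-10}.$$

*With probability at least $1-\beta$, the algorithm returns exactly $N$ rows. After reordering, they satisfy $\operatorname{err}(w^{(j)},(j,m_j))\le C\tau$ for some $m_j\in\Omega'$.*

**Proof.** Take $t=0$, so that $\alpha=\Pr(z=0)$ and $\varepsilon=O(\tau)$. Let $\mu>0$ be a small constant, and put $\vartheta=\mu^2D^{-7}$. We may assume that $\tau\le\vartheta D^{-3}$. The constants in $O(\cdot)$ below do not depend on $\mu$. Work on the event of Lemma 1, with failure probability $\beta/3$.

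*A cubic inequality.* Let $\sigma^2=\alpha/(1-\alpha)>1$. Set $\chi_\iota=\sigma$ if $z_\iota>0$, and $\chi_\iota=-1/\sigma$ otherwise. Define $\chi[n]$ from $z[n]$ in the same way. Then

$$\mathbb E\chi_\iota=0,\qquad\mathbb E\chi_\iota^2=1,\qquad\mathbb E\chi_\iota^3=\sigma-1/\sigma,\qquad\mathbb E[z_\iota\mid\chi]=1+\sigma\chi_\iota.$$

With $p_k=\sum_\iota b_\iota^k$ and $\mathbf 1\cdot b=1$, expansion gives

$$\mathbb E\big[(b\cdot z)(1-b\cdot\chi/\sigma)^2\big]=1-p_2-(1-\sigma^{-2})(p_2-p_3).\tag{15}$$

Let $\phi$ be a monomial of degree at most two. The sum $\sum_n\lambda_\iota[n]z_\iota[n]\phi(\chi[n])$ has expectation $\mathbb E[z_\iota\phi(\chi)]$. Each term involves at most three fluctuations, and each fluctuation enters at most three terms. The squared bounded differences thus sum to $O(1/L_{\rm eff})$. The case $\phi=1$ controls the normalizers $v_j$. By McDiarmid's inequality (stated in Appendix A) and a union bound, with probability at least $1-\beta/3$,

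$$\Big|\sum_ns_\iota[n]\phi(\chi[n])-\mathbb E[z_\iota\phi(\chi)]\Big|\le\vartheta D^{-3}\qquad\text{for all }\iota,\phi.\tag{16}$$

Apply (12) to

$$f_n=1-b\cdot\chi[n]/\sigma,\qquad g_n=b\cdot s[n]+\nu[n]+R\|u[n]-s[n]\|_1,$$

and sum over $n$. Each $g_n$ is nonnegative on $\mathcal P$ by Lemma 2.

The polynomial $(1+D)(1+p_2)-f_n^2$ is a sum of squares of affine functions. Also, $\tilde{\mathbb E}p_2\le DR^2$ and $\sum_n\|u[n]-s[n]\|_1\le\sqrt D\tau$. The last two terms of $g_n$ therefore contribute at most

$$(3+R\sqrt D)\,\tau\,(1+D)(1+DR^2)=O(\vartheta).$$

By (14) and (16), the contribution of the first term is within $O(\vartheta)$ of $\tilde{\mathbb E}$ applied to (15).

Put $\Delta_\iota=\tilde{\mathbb E}[\delta_\iota b_\iota^2]\ge0$. Then $\Delta=\sum_\iota\Delta_\iota=\tilde{\mathbb E}[p_2-p_3]+O(\vartheta)$. We conclude that every moment functional satisfies

$$\tilde{\mathbb E}p_2+(1-\sigma^{-2})\Delta\le1+O(\vartheta).\tag{17}$$

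*Step 1 finds the Euclidean metric of the responses.* From now on, $\tilde{\mathbb E}$ is the maximizer. Let $\Psi=\hat A^*\Phi\hat A=N\tilde{\mathbb E}[\hat b^*\hat b]$. The uniform distribution on the reference rows is feasible, so $\Psi$ is positive definite at every frequency. First-order optimality in the direction of that distribution gives

$$\operatorname{avg}\operatorname{tr}(\Psi^{-1}\hat B^{\circ*}\hat B^\circ)\le N.$$

By (3), $\operatorname{avg}\operatorname{tr}\Psi^{-1}\le N(1+O(\vartheta))$. On the other hand, $\operatorname{avg}\operatorname{tr}\Psi=N\tilde{\mathbb E}p_2$ and $\operatorname{tr}(\Psi+\Psi^{-1})\ge2N$. Thus $\tilde{\mathbb E}p_2\ge1-O(\vartheta)$, and (17) yields

$$\Delta=O(\vartheta),\qquad\operatorname{avg}\operatorname{tr}(\Psi+\Psi^{-1}-2I)=O(N\vartheta).$$

For $x>0$, we have $(x^{\pm1}-1)^2=x^{\pm1}(x+x^{-1}-2)$. Applying this to the eigenvalues and using the Cauchy–Schwarz inequality gives

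$$\operatorname{avg}\|\Psi^{\pm1}-I\|=O(N\sqrt\vartheta).\tag{18}$$

In terms of responses, $\langle w,w'\rangle_\Phi$ equals $\langle b,b'\rangle_\Psi=\operatorname{avg}\hat b\Psi^{-1}\hat b'^*$. A tuple $b$ with at most $|\Omega'|$ nonzero taps per source, wherever they lie, has $\|\hat b(\omega)\|^2\le(D/N)\|b\|^2$. Any two such tuples therefore satisfy

$$|\langle b,b'\rangle_\Psi-b\cdot b'|=O(D\sqrt\vartheta)\,\|b\|\,\|b'\|.\tag{19}$$

*The third moments are nearly diagonal.* For $k\in\mathbb R^D$, let $T(k)=\tilde{\mathbb E}[(k\cdot b)bb^T]$, and put $\pi_\iota=\tilde{\mathbb E}b_\iota^3$. Let $k,k'$ be unit vectors with $k\perp e_\iota$. By (7), $|k\cdot b|\le R\delta_\iota$ on $\mathcal P$. Hence (13) and (14) give

$$|\tilde{\mathbb E}[(k\cdot b)\,b_\iota\,(k'\cdot b)]|=O(\sqrt{\Delta_\iota}).$$

It follows that $\|T(e_\iota)-\pi_\iota e_\iota e_\iota^T\|=O(\sqrt{\Delta_\iota})$. Summing over $\iota$, we obtain, for all $k\in\mathbb R^D$,

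$$\|T(k)-\operatorname{diag}(\pi_\iota k_\iota)\|=O(\sqrt\vartheta)\,\|k\|.\tag{20}$$

For each source $j$, (18) gives

$$\sum_m\pi_{(j,m)}\ge\frac1N\operatorname{avg}\Psi_{jj}-\Delta\ge\frac1{2N}.$$

Each source thus has an index $\iota$ with $\pi_\iota\ge1/(2D)$.

*Step 2 finds approximate impulses.* Write $b=Uq$. By (19), $\|U^TU-I\|=O(D\sqrt\vartheta)$. Let $U=Q(U^TU)^{1/2}$ be the polar decomposition, and put

$$Z=I+Q\big[(U^TU)^{-1/2}-I\big]Q^T.$$

Then $Zb=Qq$ and $\|Z-I\|=O(D\sqrt\vartheta)$. Whenever $Q^Tk=r$, we have $Q\Gamma Q^T=Z\,T(Zk)\,Z$. If also $\|k\|\le2\sqrt D$, then (14) and (20) give

$$\|Q\Gamma Q^T-\operatorname{diag}(\pi_\iota k_\iota)\|=O(D^{3/2}\sqrt\vartheta)=O(\mu D^{-2}).\tag{21}$$

The spectrum of $Q\Gamma Q^T$ consists of that of $\Gamma$ and additional zeros. We use the Weyl and Davis–Kahan bounds [21]. A symmetric perturbation of norm $\rho$ moves eigenvalues by at most $\rho$, and it moves a unit eigenvector with spectral gap $\gamma$ by $O(\rho/\gamma)$, up to sign.

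First take $k=Qr$ in (21). It follows that the response $Ud$ of every selected eigenvector is within $O(\mu)$ of some $\pm e_\iota$.

Next, generate $r$ as $Q^Tk$, with $k$ standard Gaussian in $\mathbb R^D$. Fix $\iota$ with $\pi_\iota\ge1/(2D)$. The event $\|k\|>2\sqrt D$ has probability at most $1/4$. The probability that $\pi_\iota k_\iota$ lies within $1/(8D^2)$ of zero or of another diagonal entry is at most

$$D\cdot\frac2{8D^2}\cdot\frac{2D}{\sqrt{2\pi}}<\frac14.$$

Outside these two events, (21) shows that an eigenvector with response near $\pm e_\iota$ is selected. The repetitions in Step 4 therefore reach every source, except with probability at most $\beta/3$.

*Step 3 reduces the error to $O(\tau)$.* Let $d$ be selected, and choose its sign so that $\|Ud-e_\iota\|=O(\mu)$, where $\iota$ belongs to source $j$. Put $\ell(\tilde b)=\langle\tilde b,Ud\rangle_\Psi$. For the tuples covered by (19),

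$$|\ell(\tilde b)-\tilde b_\iota|=O(\mu)\|\tilde b\|.$$

Step 3 maximizes $|\ell|$ over the translates of feasible responses. A translate of the $j$th reference response attains a value at least $\ell(e_\iota)-2\tau=1-O(\mu)$.

The maximum cannot come from a negative value of $\ell$. Indeed, every coordinate $b_\kappa$ of a feasible response satisfies

$$1+\sigma^2b_\kappa=\mathbb E[\,b\cdot z\mid z_\kappa>0\,]\ge-\frac{h(b)}{1-\alpha}.$$

For small $\eta$ and $\tau$, Lemma 2 gives $b_\kappa\ge-(1+\sigma^{-2})/2$. Thus $-\ell\le(1+\sigma^{-2})/2+O(\mu)$, which is below the value just found.

The maximizer $\tilde b$ therefore has $\ell(\tilde b)\ge\ell(e_\iota)-2\tau$, and hence $\tilde b_\iota\ge1-O(\mu)$. This entry is a coordinate $b_\kappa$ of the untranslated response, with $\kappa$ belonging to source $j$. By (7),

$$\ell(e_\iota)-2\tau\le\ell(\tilde b)\le(1+8R\varepsilon-\delta_\kappa)\,\ell(e_\iota)+O(\mu)\,\delta_\kappa.$$

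For small $\mu$, this gives $\delta_\kappa=O(\tau)$, and so $\operatorname{err}(w,\kappa)=O(\tau)$.

Finally, by (19), the test statistic in Step 3 is $1+O(\mu)$ for two rows that recover the same source, and $O(\mu)$ otherwise. Exactly one row per source is kept. □

## 5 CONCLUSIONS

Volume maximization can remove blur and crosstalk together from sources with arbitrary nonnegative intensities. Under ($\mathcal A1$)–($\mathcal A3$), two features of the fluctuations decide whether polynomially many effective pixels suffice for all intensities: they must be well-grounded, and their peak-to-mean ratio must be on the right side of the threshold two. The case of a ratio exactly equal to two is not settled here.

The efficient methods cover less than the identifiability theorem does. They apply to a single zero-phase blur, and to arbitrary phase when the fluctuations vanish with probability above one half. The exponents in Theorem 3 have not been optimized, and no numerical experiments are reported. It remains open whether a data length nearly linear in $D$ suffices in Theorem 1, and how to treat kernels whose transfer functions have zeros.

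## APPENDIX A

## PROOF OF LEMMA 1

We use McDiarmid's inequality [22]. If changing the $i$th of several independent variables changes $F$ by at most $d_i$, then

$$\Pr(|F-\mathbb EF|>\rho)\le2\exp\Big(-2\rho^2\Big/\sum_id_i^2\Big).$$

Define $H'$ and $H'_\iota$ as $H$ and $H_\iota$, with $s'_j=\lambda_jz_j$ in place of $s_j$. By (5), $\mathbb EH'(b)\ge h(b)$. If $b_\iota=0$, then $b\cdot s'[n]$ is independent of $z_\iota[n]$, so $\mathbb EH'_\iota(b)=\mathbb EH'(b)$.

Fix $b$ with $\|b\|_1\le1$, and let $\iota=(i,m)$. Changing $z_j[p]$ changes $H'(b)$ by at most $z_{\max}\lambda_j[p]\|b_j\|_1$. It changes $H'_\iota(b)$ by at most

$$\frac{z_{\max}}\alpha\Big(\lambda_j[p]\,\|b_j\|_1+1_{\{j=i\}}\sum_k(|b_k|*\lambda_k)[p+m]\Big),$$

where the second term accounts for the change in the set of pixels summed. By Young's inequality, the Euclidean norm of these bounds over $(j,p)$ is at most $2z_{\max}/(\alpha\sqrt{L_{\rm eff}})$. Each of the $D+1$ functions thus deviates from its mean by more than $\rho$ with probability at most $2\exp(-c\alpha^2\rho^2L_{\rm eff})$.

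These functions and their means are positively homogeneous and $(z_{\max}/\alpha)$-Lipschitz in $\ell_1$. For $\rho\le1/2$, the unit $\ell_1$ ball has an $\alpha\rho$-net of size at most $(3/(\alpha\rho))^D$. Apply the preceding bound on this net. Apply McDiarmid's inequality also to $v_j$ and to $\sum_{n:\,z_j[n]\le t}\lambda_j[n]$. Except with probability at most

$$CD\,(3/(\alpha\rho))^D\exp(-c\alpha^2\rho^2L_{\rm eff}),\tag{22}$$

all $D+1$ functions are within $C\rho\|b\|_1$ of their means for every $b$, and for every $j$,

$$|v_j-1|\le\alpha\rho,\qquad\sum_{n:\,z_j[n]\le t}\lambda_j[n]\le2\alpha.$$

The last two bounds give part 3. Since $\|s_j-s'_j\|_1=|v_j-1|$, replacing $s'$ by $s$ changes each function by at most $\rho\|b\|_1$. Choose $\rho=c\eta/\sqrt D$ with $c$ small. Parts 1 and 2 follow from $\|b\|_1\le\sqrt D\|b\|$, and (4) makes (22) at most $\beta$. □

## APPENDIX B

## PROOF OF LEMMA 3

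Suppose that no such $\gamma'$ exists. Then there are vectors $b^k$, of possibly different dimensions, with unit sum, norm at most $R$, and entries at most $1-\gamma$, such that $h(b^k)\to0$ and $\liminf\|b^k\|\ge1$.

Order the entries by decreasing modulus and pad with zeros. Along a subsequence, $b^k$ converges coordinatewise to some $f\in\ell_2$, and $\|b^k\|^2\to\|f\|^2+\rho^2$ for some $\rho\ge0$. Choose $l_k\to\infty$ slowly enough that $\sum_{l\le l_k}(b^k_l-f_l)^2\to0$. The remaining entries have modulus at most $R/\sqrt{l_k}$, and their squared norm tends to $\rho^2$. By the Lindeberg central limit theorem, $b^k\cdot z$ converges in law to

$$X=1+\sum_lf_l(z_l-1)+G,$$

where $G$ is an independent centered Gaussian variable of variance $\rho^2\operatorname{Var}(z_1)$.

Since $h(b^k)\to0$, we have $X\ge0$ almost surely. This forces $\rho=0$, and so $\|f\|\ge1$.

For each $l_0$, the sum over $l>l_0$ has mean zero, so it is nonpositive with positive probability. Independently, each of the first $l_0$ fluctuations can be arbitrarily close to $0$ or to $z_{\max}$. Nonnegativity of $X$ therefore implies, on letting $l_0\to\infty$,

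$$\sum_l\big[(f_l)_++(z_{\max}-1)(f_l)_-\big]\le1.$$

Because $z_{\max}>2$, this gives $\|f\|_1\le1$ and

$$\max_l|f_l|\le\max\Big\{1-\gamma,\ \frac1{z_{\max}-1}\Big\}<1.$$

Hence $\|f\|^2\le\|f\|_1\max_l|f_l|<1$, a contradiction. □
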